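# THE MINIMUM MAXIMAL FLOW ON RANDOM LATTICE NETWORKS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The minimum maximal flow problem asks for the least value of a flow that cannot be enlarged without decreasing some arc flow. We determine the order of this value on random lattice networks. The network consists of $h$ layers of arcs over a $d$-dimensional discrete torus of side $n$. Its capacities are bounded above and away from zero, and are generated from independent random variables by a translation-invariant local rule. The maximum flow value is of order $n^d$. If the capacities entering and leaving every node have equal sums, the only maximal flow is the maximum flow. In every other case the expected minimum maximal flow value is of order $n^d/\min\{n,h\}$, with constants depending on the lattice and the capacity law. In particular, an $n\times n$ oriented cylindrical grid with i.i.d. nonconstant capacities of this kind is blocked by a flow of bounded expected value. For each fixed model with integer capacities, the proof gives a polynomial-time algorithm with bounded expected approximation ratio.

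*Key words and phrases.* Minimum maximal flow, blocking flow, optimization over the efficient set, gap function, random network, homogenization.

## 1. Introduction

Let $N$ be an acyclic network with source $s$, sink $t$ and a vector $c$ of positive arc capacities, in which no arc enters $s$ or leaves $t$. For a vector $x$ on the arcs, let $\operatorname{div}x(p)$ be the outflow minus the inflow at node $p$. The set of *feasible flows* is

$$X=\{\,x\mid 0\le x\le c,\ \operatorname{div}x(p)=0\text{ for }p\ne s,t\,\},$$

and the *value* of $x\in X$ is $\phi(x)=\operatorname{div}x(s)$. A feasible flow $x$ is *maximal* if no other feasible flow $y$ satisfies $y\ge x$. Equivalently, every $s$-$t$ path contains an arc saturated by $x$. With $X_M$ denoting the set of maximal flows, the *minimum maximal flow problem* is

$$(mmF)\qquad \min\ \phi(x)\quad\text{s.t.}\quad x\in X_M .$$

We write $\operatorname{mmF}(N)$ for its optimal value and $\operatorname{maxF}(N)$ for the maximum flow value. Their ratio measures how much throughput may be lost when flow, once sent, cannot be withdrawn.

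The problem was posed by Shi and Yamamoto [17], following Iri's work on uncontrollable flows [10]. It is NP-hard, since it contains the minimum maximal matching problem on bipartite graphs [19]. Research has concentrated on exact methods, based on optimization over the efficient set [6, 16], D.C. optimization [18] and mixed integer programming [14]. Our starting point is the paper of Yamamoto and Zenke [18]. They motivate the optimal value as a measure of inefficiency, and they observe that the available algorithms come with no guarantee of efficiency. Neither these algorithms nor worst-case examples tell us how large the loss is in an ordinary large network, such as a grid with slightly irregular capacities.

For the maximum flow, the corresponding question has a well-developed theory. On lattices with independent random capacities the maximum flow obeys a law of large numbers and has a continuum limit; see Grimmett–Kesten [7], Kesten [11], Zhang [20] and Cerf–Théret [3], and Aldous [1] for multicommodity flows. In that literature "maximal flow" means a flow of maximum value. The closest probabilistic work on minimum maximal solutions that we know of concerns matchings in random graphs [21], where the loss is at most a factor of two. We know of no earlier result on the order of $\operatorname{mmF}$ for random lattices.

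The purpose of this paper is to determine that order for layered lattices with periodic cross-section, whose capacities lie in a fixed interval $[a,b]$ with $a>0$ and are given by a local rule. There are only two possibilities. Either the capacities are exactly balanced at every node and nothing can be lost, or the ratio $\operatorname{maxF}/\operatorname{mmF}$ is typically of order $\min\{n,h\}$. No network with $h$ layers has a ratio above $h$. Thus for $h\le n$ any independent noise, however weak, turns a perfectly efficient lattice into one that is as inefficient as possible, up to a constant factor depending on the noise.

The proof begins with the efficient set of the infinite lattice. We show that, unless the capacities are balanced, it contains two points with different mean fluxes. Thin sheets of these two flows can be inserted into a weak uniform flow so as to block a box almost completely, and a minimum cut argument then makes the blocking exact. Finally, a small amount of flow is made to block many boxes one after another. We take from [18] the use of the gap function and the plan of solving a relaxed problem first. We also adapt three known techniques: lamination from the theory of microstructure [15], the density estimate for minimal surfaces [5], and Lipschitz percolation [4]. The versions we need are proved here.

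Section 2 states the main theorems and proves the lower bound. Section 3 studies the efficient set of the infinite lattice, and Section 4 constructs the flows that block a box. Section 5 assembles them into an algorithm and proves the upper bound. The last section lists some open questions. Two auxiliary proofs are in the Appendix.

We use the following notation. For a node set $U$, the sets of arcs leaving and entering $U$ are $\delta^+U$ and $\delta^-U$, and $\partial U$ is their union. For a vector $w$ and a set $Z$ of indices, $w(Z)$ is the sum of the components in $Z$. The $i$th unit vector is $e_i$, and $\mathbb Z_n=\mathbb Z/n\mathbb Z$. The letter $C$ denotes positive constants that may change from line to line.

## 2. Lattice Networks

### 2.1. Model and Main Theorems.

Fix $d\ge1$ and distinct vectors $\gamma_0,\dots,\gamma_{k-1}\in\mathbb Z^d$ with $\gamma_0=0$ and $\gamma_i=e_i$ for $1\le i\le d$. Put $f_i=(\gamma_i,1)$. The *infinite lattice* has nodes $p=(v,\tau)\in\mathbb Z^d\times\mathbb Z$, where $\tau$ is the *layer* of $p$. For each $p$ and each *step* $i$ it has an arc $(p,i)$ from $p$ to $p+f_i$. The case $d=1$, $k=2$ is the oriented square lattice. The choice $\{\gamma_i\}=\{0,\pm e_1,\pm e_2\}$ gives the time-expanded network of a street grid.

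Let $\omega=(\omega_p)$ be independent *labels*, uniform on $[0,1]$, and define the shift $S_p$ by $(S_p\omega)_q=\omega_{p+q}$. The capacity of arc $(p,i)$ is

$$c_{p,i}=c_i(S_p\omega).$$

Here each $c_i$ is a measurable function with values in $[a,b]$, $0<a\le b<\infty$, that depends only on the labels $\omega_q$ with $\|q\|_\infty\le R$. We take the integer $R$ so large that $\|\gamma_i\|_\infty\le R$ for all $i$. These data form a *lattice model*. The model is *balanced* if $\operatorname{div}c=0$ almost surely.

Independent capacities whose law depends only on the step are a special case. Such a model is balanced only if all capacities are deterministic, because the capacities entering a node are independent of those leaving it.

For $n>4R$ and $h\ge1$, the network $N(n,h)$ is defined by the same rules on $\mathbb Z_n^d\times\{0,\dots,h\}$, with independent labels indexed by $\mathbb Z_n^d\times\mathbb Z$. Layer $0$ is merged into $s$ and layer $h$ into $t$. The constant vector $a$ is a feasible flow, so

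$$akn^d\le\operatorname{maxF}(N(n,h))\le bkn^d. \tag{2.1}$$

**Theorem 2.1.** *Fix a lattice model, and let $n>4R$ and $h\ge 1$.*

*(i) If the model is balanced, then almost surely $c$ is the only maximal flow of $N(n,h)$.*

*(ii) Otherwise there are constants $C_1,C_2>0$, depending only on the model, such that*

$$\operatorname{mmF}(N(n,h))\ge \frac{C_1n^d}{\min\{n,h\}}\ \text{ always,}\qquad \mathbb E\operatorname{mmF}(N(n,h))\le \frac{C_2n^d}{\min\{n,h\}}.$$

**Theorem 2.2.** *Fix an unbalanced lattice model with integer capacities. There is a deterministic algorithm that, given $N(n,h)$ with its lattice coordinates, finds in time polynomial in the number of arcs a maximal flow $x$ with $\mathbb E\,\phi(x)\le C_2n^d/\min\{n,h\}$. In particular, the expected ratio $\phi(x)/\operatorname{mmF}(N(n,h))$ is at most $C_2/C_1$.*

Part (i) of Theorem 2.1 is immediate, since $c$ is then a feasible flow and dominates all others. The lower bound in (ii) is Lemma 2.4 below. The remaining assertions are proved in Section 5.

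As an example, take $d=1$, $k=2$, $h=n$, and let each capacity be $1000$ or $1001$ according to a fair coin. The maximum flow is at least $2000n$, while $\mathbb E\operatorname{mmF}$ stays bounded as $n\to\infty$. If every capacity is $1000$, then $\operatorname{mmF}=2000n$.

### 2.2. Gap Function and Basic Lemmas.

As in [18], the *gap function* of a network is

$$g(x)=\max\Big\{\sum_e(y_e-x_e)\ \Big|\ y\in X,\ y\ge x\Big\}\qquad(x\in X). \tag{2.2}$$

Every optimal solution $y$ of this linear program is a maximal flow.

**Lemma 2.3.** *Let $x\in X$, and let $Z$ be a set of arcs such that every $s$-$t$ path contains an arc of $Z$ or an arc saturated by $x$. Then $\phi(y)\le\phi(x)+c(Z)$ for every $y\in X$ with $y\ge x$.*

*Proof:* The flow $y-x$ decomposes into $s$-$t$ paths. None of them uses an arc saturated by $x$, so each uses an arc of $Z$. □

**Lemma 2.4.** *Every maximal flow $x$ of $N(n,h)$ satisfies*

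$$\phi(x)\ge\frac{\operatorname{maxF}(N(n,h))}{h}\ge\frac{akn^d}{h}\qquad\text{and}\qquad\phi(x)\ge\frac{a\,n^{d-1}}{6(d+1)}.$$

*Proof:* The saturated arcs meet every $s$-$t$ path, so their total capacity is at least the maximum flow value. It is at most $\sum_ex_e=h\phi(x)$. This gives the first bound.

Let $U_\tau\subseteq\mathbb Z_n^d$ be the part of layer $\tau$ reachable from $s$ along unsaturated arcs. Since $U_0=\mathbb Z_n^d$ and $U_h=\emptyset$, there are consecutive sets $U=U_\tau$ and $U'=U_{\tau+1}$ with $|U|>n^d/2\ge|U'|$. The number $m=\sum_{i=0}^d|(U+\gamma_i)\setminus U'|$ counts saturated arcs between these two layers, so $\phi(x)\ge am$. We may assume $m<n^d/4$, whence $|U|\le 3n^d/4$. From $|U'\setminus U|\le|U\setminus U'|\le m$ we obtain

$$\sum_{i=1}^d|(U+e_i)\setminus U|\le(d+1)m.$$

By the triangle inequality, $|(U+v)\setminus U|\le n(d+1)m$ for every $v\in\mathbb Z_n^d$. The average of the left side over $v$ is $|U|(1-|U|/n^d)\ge 3n^d/16$, and the second bound follows. □

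We will use Hoffman's theorem [9] in the following form. Consider a finite directed graph with bounds $\underline w\le\overline w$ on the arcs and a vector $\rho$ of sum zero on the nodes. There is a $w$ with $\underline w\le w\le\overline w$ and $\operatorname{div}w=\rho$ if and only if

$$\rho(U)\le\overline w(\delta^+U)-\underline w(\delta^-U)\quad\text{for every node set }U. \tag{2.3}$$

A *box* is a product of $d+1$ integer intervals. Its *inner arcs* are the lattice arcs with both ends in the box. When we work in a box, $\delta^\pm U$, $\partial U$ and $\operatorname{div}$ refer to inner arcs only.

**Lemma 2.5.** *Let $B$ be a box whose sides have at least two elements and differ by a factor of at most $K$. There is a constant $C$, depending only on $d$ and $K$, with the following properties.*

*(i) $|U|^{d/(d+1)}\le C|\partial U|$ for every $U\subseteq B$ with $|U|\le|B|/2$.*

*(ii) Every vector $\rho$ on $B$ of sum zero equals $\operatorname{div}w$ for some $w$ on the inner arcs with $\|w\|_\infty\le C\|\rho\|_{d+1}$.*

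*Proof:* See Appendix. □

## 3. The Efficient Set of the Infinite Lattice

### 3.1. Extension of the Gap Function.

A $k$-tuple $x=(x_i)$ of bounded measurable functions of $\omega$ defines a random vector $x_{p,i}=x_i(S_p\omega)$ on the arcs of the infinite lattice. We call $x$ a *circulation* if $\operatorname{div}x=0$ almost surely. Its components may have either sign, and may depend on infinitely many labels. Every constant vector $u\in\mathbb R^k$ is a circulation. The *flux* of $x$ is

$$F(x)=\sum_i\mathbb E[x_i]\,f_i\in\mathbb R^{d+1}.$$

Let $\mathcal X$ be the set of circulations with $0\le x\le c$. It is bounded, closed and convex in $(L^2)^k$, hence weakly compact. The maximum in

$$\hat g(x)=\max\Big\{\sum_i\mathbb E[y_i-x_i]\ \Big|\ y\in\mathcal X,\ y\ge x\Big\}\qquad(x\in\mathcal X)$$

is therefore attained. We call $x\in\mathcal X$ *maximal* if $\hat g(x)=0$. Any maximizer $y$ is maximal, so every element of $\mathcal X$ lies below a maximal circulation.

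The next lemma produces circulations from finite flows. Whenever we apply it to optimal solutions of linear programs, we take the lexicographically least solution, which is measurable.

**Lemma 3.1.** *Let $\underline w\le\overline w$ be $k$-tuples of bounded functions of $\omega$, and let $\eta_r\to0$. For each $r$, let $y^r$ be a random vector supported on the arcs with tails in a fixed finite set $\Lambda_r$. Suppose that $\underline w\le y^r\le\overline w+\eta_r$ on those arcs and that $\sum_p|\operatorname{div}y^r(p)|\le\eta_r|\Lambda_r|$. Then there is a circulation $y$ with $\underline w\le y\le\overline w$ such that, along a subsequence,*

$$\frac1{|\Lambda_r|}\,\mathbb E\sum_py^r_{p,i}\to\mathbb E\,y_i\quad\text{for all }i.$$

*Proof:* Put $Y^r_i(\omega)=|\Lambda_r|^{-1}\sum_{p\in\Lambda_r}y^r_{p,i}(S_{-p}\omega)$. Then $\underline w\le Y^r\le\overline w+\eta_r$, and

$$\operatorname{div}Y^r(0)=|\Lambda_r|^{-1}\sum_p(\operatorname{div}y^r(p))(S_{-p}\omega)$$

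has $L^1$ norm at most $\eta_r$. Any weak limit point $y$ of $(Y^r)$ in $(L^2)^k$ has the required properties. □

We now show that a maximal circulation leaves little room in a large cube. For a cube $\Lambda$, a circulation $x\in\mathcal X$ and $\eta>0$, let $g_\eta(x;\Lambda)$ be the maximum of $\sum_ew_e$ over the following vectors $w$. They are supported on the arcs with tails in $\Lambda$, satisfy $0\le w\le c-x+\eta$, and have zero divergence at each node of $\Lambda$ whose in-neighbours all lie in $\Lambda$.

**Lemma 3.2.** *If $x$ is maximal and $\varepsilon>0$, there are $\eta>0$ and $r$ such that $\mathbb E\,g_\eta(x;\Lambda)\le\varepsilon|\Lambda|$ for the cubes $\Lambda$ of side $r$.*

*Proof:* Otherwise take, for each $r$, an optimal $w$ for a cube of side $r$ and $\eta=1/r$. Its divergence is bounded and is supported on $O(r^d)$ nodes. Lemma 3.1 gives a circulation $y$ with $0\le y\le c-x$ and $\sum_i\mathbb E\,y_i\ge\varepsilon$. Hence $\hat g(x)\ge\varepsilon$, a contradiction. □

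### 3.2. Two Different Fluxes.

If one other step is left unconstrained, the arcs of a given step can be almost filled.

**Lemma 3.3.** *For steps $i\ne j$ and $\varepsilon>0$, there is a circulation $w$ with $w_i\le c_i$, $\mathbb E\,w_i\ge\mathbb E\,c_i-\varepsilon$, and $w_l=0$ for $l\notin\{i,j\}$.*

*Proof:* See Appendix. □

**Theorem 3.4.** *An unbalanced lattice model has two maximal circulations with different fluxes.*

*Proof:* Suppose that all maximal circulations have the same flux. Let $x^*$ be a maximal circulation lying above the constant vector $a$. Let $\gamma_j$ be a vertex of the convex hull of $\gamma_0,\dots,\gamma_{k-1}$. Then there is a linear functional $\alpha$ on $\mathbb R^{d+1}$ with $\alpha(f_j)=0$ and $\alpha(f_i)>0$ for $i\ne j$. Each $y\in\mathcal X$ lies below a maximal circulation, so

$$\alpha(F(y))\le\alpha(F(x^*)). \tag{3.1}$$

The same inequality holds for every circulation $y\le c$, even one with negative components. Indeed, $x^*\ge a$ and $y$ is bounded, so $(1-\lambda)x^*+\lambda y\in\mathcal X$ for small $\lambda>0$.

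Add the circulations given by Lemma 3.3 for all $i\neq j$, and subtract a large constant from component $j$. The result is a circulation $y\le c$ with $\mathbb E\,y_i\ge\mathbb E\,c_i-\varepsilon$ for all $i\ne j$. Letting $\varepsilon\to0$ in (3.1), we get

$$\sum_{i\ne j}\alpha(f_i)\,\mathbb E[c_i-x_i^*]\le0.$$

Thus $x_i^*=c_i$ almost surely for all $i\ne j$. The convex hull has at least two vertices, so $x^*=c$, and the model is balanced. □

## 4. Shutters

From now on the model is unbalanced. Fix maximal circulations $x^1,x^2$ with fluxes $F^1\ne F^2$. Call $u\in(0,a)^k$ *admissible* if $F(u)$ is not on the line through $F^1$ and $F^2$, and its last coordinate differs from those of $F^1$ and $F^2$. Since $F$ maps $\mathbb R^k$ onto $\mathbb R^{d+1}$, the admissible vectors form an open dense subset of $(0,a)^k$.

Fix a positive integer $M$. An *$L$-tile* is a product $Q\subset\mathbb Z^d$ of $d$ intervals, each with between $ML$ and $ML+d+1$ elements. A *$u$-flow* on a box $B$ is a vector $y$ on the inner arcs such that $0\le y\le c$ and $\operatorname{div}(y-u)=0$ at every node of $B$. If a feasible flow equals $u$ on the inner arcs of $B$, we may therefore replace it there by any $u$-flow.

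A *shutter* is a $u$-flow that saturates an arc on every path of inner arcs from the bottom layer of $B$ to the top layer. We will show that a large box has a shutter with high probability, however small the admissible vector $u$ is.

### 4.1. Approximate Shutters.

The *leak* of a $u$-flow $x$ is the maximum value of a flow from the bottom layer of $B$ to the top layer, with capacities $c-x$ on the inner arcs.

**Theorem 4.1.** *Let $u$ be admissible and $\varepsilon>0$. For all sufficiently large $L$ and every $L$-tile $Q$, with probability at least $1-\varepsilon$ the box $B=Q\times\{0,\dots,L\}$ has a $u$-flow of leak at most $\varepsilon L^d$.*

*Proof:* (geometry) Put the lowest corner of $Q$ at the origin, and let $B_0=[0,M]^d\times[0,1]$. The vectors $F^1-F(u)$ and $F^2-F(u)$ are linearly independent. Hence there are linear functionals $\xi_1,\xi_2$ on $\mathbb R^{d+1}$ with

$$\xi_j(F^j-F(u))=0\quad(j=1,2),\qquad \xi_1+\xi_2=\tau, \tag{4.1}$$

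where $\tau$ denotes the last coordinate. Neither vector is annihilated by $\tau$, so $\xi_1$ and $\xi_2$ are linearly independent.

Choose a translate $A$ of $\frac18\mathbb Z$ such that no hyperplane of the families $H_j=\xi_j^{-1}(A)$ contains a facet of $B_0$. For small $\theta>0$, define the sheets

$$P_j=\{\,z\in\mathbb R^{d+1}\mid\operatorname{dist}(\xi_j(z),A)\le\theta\,\}.$$

Let $Y$ be the union of $H_1\cap H_2$ and the boundary of $B_0$. Then $Y$ meets $H_1\cup H_2$ in dimension at most $d-1$.

Let $\varepsilon_1>0$ be a small number, to be fixed at the end. We can choose $r_0>0$ such that, for all small $\theta$, the part of $(P_1\cup P_2)\cap B_0$ within distance $2r_0$ of $Y$ has volume at most $\varepsilon_1\theta$. Let $\chi$ be a smooth function with values in $[0,1]$ and compact support in $B_0\setminus Y$, equal to $1$ at the points of $B_0$ at distance at least $r_0$ from $Y$. It does not depend on $\theta$.

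Let $\psi:\mathbb R\to[0,1]$ be smooth, equal to $1$ within distance $2\theta$ of $A$ and to $0$ beyond distance $3\theta$. Put $\chi_j=\chi\cdot(\psi\circ\xi_j)$. For small $\theta$ the supports of $\chi_1$ and $\chi_2$ are disjoint.

Apply Lemma 3.2 with $\varepsilon_1$ to $x^1$ and $x^2$, obtaining cube sides $r_1,r_2$ and a common $\eta>0$. Let $\eta'=\min\{1/2,\eta/(2b)\}$ and $\mu=\min_i\min\{u_i,a-u_i\}$. Define

$$\tilde x_{p,i}=u_i+(1-\eta')\sum_{j=1}^2\chi_j(p/L)\,(x^j_{p,i}-u_i).$$

This is a convex combination in which $u$ has weight at least $\eta'$, so

$$\eta'\mu\le\tilde x\le c-\eta'\mu. \tag{4.2}$$

For large $L$, the vector $\tilde x-u$ is supported on inner arcs of $B$.

(conservation) Let $\rho=\operatorname{div}(\tilde x-u)$. As $x^j-u$ is a bounded circulation, Taylor's formula gives

$$\rho(p)=\frac{1-\eta'}{L}\sum_{j,i}\big(\nabla\chi_j(p/L)\cdot f_i\big)\,(x^j_{p-f_i,i}-u_i)+O(L^{-2}).$$

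Tile $\mathbb Z^{d+1}$ by cubes of a fixed side $m\ge2$, and let $\bar\rho$ be obtained by averaging $\rho$ over each cube. For large $L$, all cubes meeting the support of $\rho$ lie in $B$. Applying Lemma 2.5(ii) in each cube shows that $\rho-\bar\rho$ is the divergence of a vector of sup norm $O(m/L)$.

By the mean ergodic theorem [12], the average of the bounded variables $x^j_{p-f_i,i}$ over a cube differs from $\mathbb E\,x^j_i$ by an error whose $L^{d+1}$ norm is at most some $\epsilon(m)$ tending to $0$. If we replace these averages by expectations, the leading term of $\bar\rho$ becomes $(1-\eta')/L$ times

$$\sum_j\nabla\chi_j\cdot(F^j-F(u))=\sum_j(\psi\circ\xi_j)\,\nabla\chi\cdot(F^j-F(u)).$$

The derivative of $\psi$ has disappeared because of (4.1). The right side is bounded independently of $\theta$, and is supported on a set of volume $O(\theta)$. Since $|B|=O(L^{d+1})$, it follows that

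$$\limsup_{L\to\infty}\mathbb E\|\bar\rho\|_{d+1}\le C_\chi\,\theta^{1/(d+1)}+C_{\chi,\theta}\,\epsilon(m),$$

where $C_\chi$ does not depend on $\theta$ or $m$, and $C_{\chi,\theta}$ does not depend on $m$.

Choose $\theta$ small, then $m$ large, and then $L$ large. By Markov's inequality and Lemma 2.5(ii), with probability at least $1-\varepsilon/2$ we have $\rho=\operatorname{div}w^0$ for some $w^0$ on the inner arcs with $\|w^0\|_\infty\le\eta'\mu$. By (4.2), $x=\tilde x-w^0$ is then a $u$-flow. Moreover,

$$c-x\le c-x^j+2\eta'b\le c-x^j+\eta\quad\text{on arcs $(p,i)$ with }\chi_j(p/L)=1. \tag{4.3}$$

(leak) Let $w\le c-x$ be a flow from the bottom of $B$ to the top. In the rest of the proof, $C$ depends only on the model, $M$, $\xi_1$ and $\xi_2$.

By (4.1), along every bottom-to-top path one of the numbers $\xi_j(p/L)$ changes by at least $1/2$. The path thus traverses a whole sheet, and has at least $\theta L/C$ arcs whose tails $p$ satisfy $p/L\in P_1\cup P_2$. By path decomposition, the value of $w$ is at most $C/(\theta L)$ times the sum of $w$ over all arcs with such tails.

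Among these tails, at most $2\varepsilon_1\theta L^{d+1}$ have $p/L$ outside $B_0$ or within distance $2r_0$ of $Y$, provided $L$ is large. Each contributes at most $kb$. The remaining tails with $p/L\in P_j$ are covered by a fixed family of cubes $\Lambda$ of side $r_j$, of total size at most $C\theta L^{d+1}$, on which $\chi_j(p/L)=1$. By (4.3), each such cube contributes at most $g_\eta(x^j;\Lambda)$.

The leak is therefore bounded by a random variable of expectation at most $C\varepsilon_1L^d$. We take $\varepsilon_1=\varepsilon^2/(2C)$ and apply Markov's inequality once more. □

### 4.2. Exact Shutters.

A small leak is not enough, because a flow will pass through many boxes and their leaks would add up. To remove the leak, we build an approximate shutter for a slightly smaller flow and then force the difference through it.

**Theorem 4.2.** *Let $u$ be admissible and $\varepsilon>0$. For all sufficiently large $L$ and every $L$-tile $Q$, the box $B=Q\times\{0,\dots,3L\}$ has a shutter for $u$ with probability at least $1-\varepsilon$.*

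*Proof:* (setting) Let $\mu=\frac12\min_i\min\{u_i,a-u_i\}$. Obtain $u'$ from $u$ by subtracting $\kappa$ from the component of step $0$. Here $\kappa\in(0,\mu/2]$ is a small constant, independent of $L$, which is specified below and keeps $u'$ admissible. Note that $\mu\le u'_i\le a-\mu$.

By Theorem 4.1, with probability at least $1-\varepsilon$ the middle box $Q\times\{L,\dots,2L\}$ has a $u'$-flow $x$ of leak less than $\kappa|Q|$. Assume this event, and extend $x$ by $u'$ to the other inner arcs of $B$. A vector $y$ with $0\le y\le c$ is a $u$-flow on $B$ exactly when $\operatorname{div}(y-x)$ equals $\kappa$ on the bottom layer, $-\kappa$ on the top layer and $0$ elsewhere.

For $\lambda\in[0,1]$, let $\ell^\lambda$ equal $\lambda x$ on the inner arcs of the middle box and $0$ on the other inner arcs. Write $U_\tau$ for the part of $U\subseteq B$ in layer $\tau$. By (2.3), a $u$-flow $y\ge\ell^\lambda$ exists if and only if

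$$\Psi_\lambda(U)=(c-x)(\delta^+U)+(x-\ell^\lambda)(\delta^-U)-\kappa\big(|U_0|-|U_{3L}|\big)$$

is nonnegative for every $U$. For $\lambda=0$ we may take $y=u$. For $\lambda=1$ there is no such $y$, since $y-x$ would carry $\kappa|Q|$ across the middle box within the capacities $c-x$. Let $\lambda^*<1$ be the largest $\lambda$ for which such a $y$ exists.

(location of the cut) We claim that, if $U$ minimizes $\Psi_\lambda$ and $\Psi_\lambda(U)<0$, then $U$ contains the bottom layer and misses the top layer. The constants in this part do not depend on $\kappa$, $\lambda$ or $L$.

Consider $B^-=Q\times\{0,\dots,L\}$. Every arc of $\partial U$ contributes between $0$ and $b$ to $\Psi_\lambda(U)$, and those inside $B^-$ contribute at least $\mu$. Hence there are at most $\kappa|Q|/\mu$ of the latter. Let $V$ be the smaller of $U\cap B^-$ and $B^-\setminus U$. Lemma 2.5(i) gives

$$|V|\le C\kappa^{(d+1)/d}L^{d+1}. \tag{4.4}$$

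For $0\le\tau<L$, let $V_{\le\tau}$ be the part of $V$ in layers $0,\dots,\tau$, and let $m_\tau=|V_{\le\tau}|$. Let $n_\tau$ be the number of arcs of $\partial U$ with both ends in those layers. Replace $U$ by its symmetric difference with $V_{\le\tau}$. This removes those $n_\tau$ arcs from the cut and affects at most $k|V_\tau|$ other arcs. By the minimality of $U$,

$$\mu n_\tau\le bk|V_\tau|+\kappa|V_0|.$$

Following arcs of step $0$ shows that $|V_0|\le|V_\tau|+n_\tau$. Since $\kappa\le\mu/2$, we obtain $n_\tau\le C|V_\tau|$.

The boundary of $V_{\le\tau}$ in $B^-$ has at most $n_\tau+k|V_\tau|$ arcs. So Lemma 2.5(i) yields

$$m_\tau^{d/(d+1)}\le C(m_\tau-m_{\tau-1}),\qquad m_{-1}=0.$$

If $V_0\ne\emptyset$, then all $m_\tau$ with $\tau\ge0$ are positive, and concavity gives $m_\tau^{1/(d+1)}-m_{\tau-1}^{1/(d+1)}\ge1/((d+1)C)$. Summing over $\tau$, we get $|V|\ge(L/((d+1)C))^{d+1}$. We choose $\kappa$ so small that this contradicts (4.4).

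Thus $V_0=\emptyset$, so $U_0$ is either empty or the whole bottom layer. The same argument, with layers counted downward from the top, applies to $U_{3L}$. Finally $\Psi_\lambda(U)<0$ requires $|U_0|>|U_{3L}|$, and the claim follows.

(saturation) There are finitely many sets $U$, so one of them minimizes $\Psi_\lambda$ along a sequence $\lambda\downarrow\lambda^*$. The claim applies to this set, and $\Psi_{\lambda^*}(U)=0$ by continuity. Let $y\ge\ell^{\lambda^*}$ be a $u$-flow. Summing $\operatorname{div}(y-x)$ over $U$ gives

$$0=\Psi_{\lambda^*}(U)=(c-y)(\delta^+U)+(y-\ell^{\lambda^*})(\delta^-U).$$

Both terms are nonnegative, so $y$ saturates $\delta^+U$. Every bottom-to-top path uses an arc of $\delta^+U$, and hence $y$ is a shutter. □

## 5. The Wall Method for $(mmF)$

We now build walls of constant thickness. Each wall carries $O(n^{d-1})$ units of flow through a long succession of shutters, and bends around the boxes that have none. Walls travel at two different speeds, so no $s$-$t$ path can avoid them all.

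Set $M=4(d+1)^2R(k+1)$. Fix a rational admissible vector $u$ with $|u|:=\sum_iu_i\le a/10$. Let $\varepsilon$ be the constant chosen in Lemma 5.2, which does not depend on $L$. Fix $L\ge R$ for which Theorem 4.2 holds, and put

$$T=3(k+1)L,\qquad D=7ML,\qquad J=\lfloor\min\{n,h\}/T\rfloor-(d+1),\qquad G=\lfloor JL/4\rfloor .$$

Then $(d+1)RT<ML/(d+1)$ and $G\le n/36$. From here on, all implied constants depend only on the model.

We assume that $J$ exceeds a sufficiently large constant, so that $n$ and $G$ are large compared with $D$. If it does not, then every maximal flow satisfies the required bound by (2.1).

### 5.1. Slots.

For $0\le j\le J+d$, *round $j$* consists of the layers $jT,\dots,(j+1)T$. Divide $\mathbb Z_n$ into intervals of length $ML/(d+1)$ or $ML/(d+1)+1$, their number being a multiple of $d+1$. Number the break points cyclically.

The break points with number congruent to $j$ modulo $d+1$ divide $\mathbb Z_n$ into longer intervals, whose products partition $\mathbb Z_n^d$ into $L$-tiles $Q$. The boxes $Q\times\{jT,\dots,jT+3L\}$ are the *slots* of round $j$. All slots are pairwise disjoint.

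A slot is *bad* if it has no shutter for $u$. This event depends only on labels within distance $R$ of the slot, so by Theorem 4.2 it has probability at most $\varepsilon$. A path *crosses* a slot if it stays in the slot from its bottom layer to its top layer.

**Lemma 5.1.** *For $0\le j\le J$, every $s$-$t$ path crosses a slot in one of the rounds $j,\dots,j+d$.*

*Proof:* During these rounds each of the $d$ torus coordinates of the path varies by at most $(d+1)RT<ML/(d+1)$, so it passes at most one break point. One of the $d+1$ congruence classes of break points is therefore never passed. In the corresponding round the path stays in one tile. □

### 5.2. Walls.

Let $\beta=3L\sum_i\gamma_i$, so that $\|\beta\|_\infty\le RT$. The *moving coordinates* of $v\in\mathbb Z_n^d$ in round $j$ are given by

$$v-j\beta=(z,z'),\qquad z\in\mathbb Z_n,\quad z'\in\mathbb Z_n^{d-1}.$$

The *base point* of $v$ is $(z',j)$. It belongs to $\Xi=\mathbb Z_n^{d-1}\times\{0,\dots,J+d+1\}$, which we equip with the metric

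$$\varrho((z',j),(z'',j'))=\|z'-z''\|_\infty+L|j-j'|.$$

Choose *anchors* in $\mathbb Z_n$ whose consecutive gaps lie between $G/2$ and $G$. A *wall* is a pair $W=(q,\nu)$ of an anchor $q$ and a speed $\nu\in\{1,2\}$. There are $O(n/J)$ walls.

The *offset* of $v$ from $W$ in round $j$ is $z-q-\nu Lj$, represented in $(-n/2,n/2]$. For a slot $\sigma$, let $\zeta_\sigma$ and $H_W(\sigma)$ be the base point and the offset of the lowest corner of its tile. The following procedure bends $W$ around the bad slots.

/\*\* Profile($W$) procedure \*\*/

⟨0⟩ (initialization) Set $\pi:=0$ on $\Xi$.

⟨1⟩ (raising) While some bad slot $\sigma$ satisfies $|H_W(\sigma)-\pi(\zeta_\sigma)|<D$, take the first one in a fixed order and set $\pi:=\max\{\pi,\ H_W(\sigma)+D-\varrho(\zeta_\sigma,\cdot)\}$.

⟨2⟩ (termination) Return $\tilde\pi_W:=\pi$ and $\pi_W:=\min\{\pi,G\}$.

Once $\sigma$ has been treated, $\pi(\zeta_\sigma)\ge H_W(\sigma)+D$ remains true, so each slot is treated at most once. Both returned functions are nonnegative, integer-valued and $1$-Lipschitz.

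**Lemma 5.2.** *If $\varepsilon$ is small enough in terms of $d$ and $M$, then $\mathbb E\exp(\tilde\pi_W(\zeta)/L)\le2$ for all $W$ and $\zeta\in\Xi$.*

*Proof:* Suppose $\tilde\pi_W(\zeta)>0$, and trace back the updates that produced this value. We obtain distinct bad slots $\sigma_1,\dots,\sigma_m$, with offsets $H_l$ and base points $\zeta_l$, such that

$$|H_1|<D,\qquad\big|H_l-\big(H_{l-1}+D-\varrho(\zeta_{l-1},\zeta_l)\big)\big|<D\quad(2\le l\le m), \tag{5.1}$$

and $\tilde\pi_W(\zeta)=H_m+D-\varrho(\zeta_m,\zeta)$. Writing $\zeta_{m+1}=\zeta$, we deduce that

$$\tilde\pi_W(\zeta)\le2Dm-\sum_{l=1}^m\varrho(\zeta_l,\zeta_{l+1}).$$

Partition $\Xi$ into cells, each with a single value of $j$ and with sides between $L$ and $2L$. For every cell $K'$ we have $\sum_K\exp(-\varrho(K,K')/L)\le C_d$, where the sum is over cells and $C_d$ depends only on $d$. Given $\sigma_{l-1}$ and the cell of $\zeta_l$, condition (5.1) confines $H_l$ to an interval of length at most $2D+2L\le16ML$. This leaves at most $17$ choices for $\sigma_l$, and the same holds for $l=1$.

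The set of labels on which a slot depends meets the corresponding sets of at most $3^d$ slots, itself included. So $m$ given distinct slots are all bad with probability at most $\varepsilon^{m/3^d}$. Summing over all sequences of distinct slots that satisfy (5.1), we obtain

$$\mathbb E\exp(\tilde\pi_W(\zeta)/L)\le1+\sum_{m\ge1}\big(17\,C_d\,e^{14M}\varepsilon^{1/3^d}\big)^m .$$

Choose $\varepsilon$ so that the expression in parentheses is at most $1/2$. □

We next define the *carrier* of $W=(q,\nu)$, a flow that follows the wall. For $0\le j\le J+d+1$, let $A_j$ be the set of $v\in\mathbb Z_n^d$ whose offset from $W$ in round $j$ is within $2D$ of the value of $\pi_W$ at the base point of $v$. Thus $|A_j|=(4D+1)n^{d-1}$.

At layer $jT$, each node of $A_j$ holds $k$ parcels of flow, of sizes $u_0,\dots,u_{k-1}$. Round $j$ is divided into $k+1$ phases of $3L$ layers each.

- In phase $l=0,\dots,k-1$, parcel $i$ uses step $i+l$ modulo $k$. After these phases every parcel has been displaced by $\beta$.
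- In the last phase, the parcels that started with base point $(z',j)$ use step $1$ for $\nu L+\pi_W(z',j+1)-\pi_W(z',j)$ layers, and then use step $0$. This number lies in $[0,3L]$ by the Lipschitz property.

The parcels then occupy exactly $A_{j+1}$. After the last round they use step $0$ until they reach $t$.

Two parcels with the same index never share a node, so a carrier puts at most $|u|$ on each arc. The anchors of the walls of a given speed whose carriers use a given arc lie in an interval of length $G+4D+2RT\le2G$. There are at most five such anchors. The sum $x^0$ of all carriers is therefore at most $10|u|\le a$ on each arc. Hence $x^0$ is a feasible flow, and

$$\phi(x^0)=O(n/J)\cdot(4D+1)n^{d-1}|u|=O(n^d/J). \tag{5.2}$$

We say that a slot $\sigma$ *lies on* $W$ if $|H_W(\sigma)-\pi_W(\zeta_\sigma)|<D$. It is *near* $W$ if this quantity is at most $3D$.

**Lemma 5.3.** *If $\sigma$ lies on $W$, the carrier of $W$ equals $u$ on the inner arcs of $\sigma$. If $\sigma$ is not near $W$, the carrier vanishes on them.*

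*Proof:* Consider an inner arc of step $i$ with tail $(v,jT+l)$, where $0\le l<3L$. It carries $u_i$ if $v-l\gamma_i\in A_j$, and $0$ otherwise. The point $v-l\gamma_i$ is within $2ML$ of the corner of $\sigma$ in each coordinate. Passing from the corner to this point changes the offset (modulo $n$) and the value of $\pi_W$ by at most $2ML$ each. Since $4ML<D$ and $G+3D<n/2$, both assertions follow. □

### 5.3. The Algorithm and Its Analysis.

A slot is *active* if it lies on some wall, is near no other wall, and is not bad. A slot that lies on some wall but is not active is *defective*.

/\*\* Wall method for $(mmF)$ \*\*/

⟨0⟩ (initialization) Construct the slots and determine which are bad.

⟨1⟩ (walls) Apply Profile($W$) to each wall $W$, and form the sum $x^0$ of the carriers.

⟨2⟩ (shutters) In each active slot, replace $x^0$ on the inner arcs by a shutter. Call the result $x$.

⟨3⟩ (completion) Return an optimal solution of the linear program (2.2) defining $g(x)$.

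By Lemma 5.3, $x^0$ equals $u$ on the inner arcs of every active slot. Since the slots are disjoint, $x$ is feasible and $\phi(x)=\phi(x^0)$.

**Lemma 5.4.** *Every $s$-$t$ path crosses a slot that lies on some wall.*

*Proof:* Let $(z_j,z_j')$ be the moving coordinates in round $j$ of the node of the path in layer $jT$. Each coordinate changes by at most $2RT$ per round. Lift the $z_j$ to integers with $|z_{j+1}-z_j|\le2RT$.

The two numbers $z_J-z_0-\nu LJ$, $\nu=1,2$, differ by $LJ$. So one of them has absolute value at least $2G$. For this $\nu$, the interval between $z_0$ and $z_J-\nu LJ$ contains $[q,q+G]$ for some integer $q$ that represents an anchor. Let $W=(q,\nu)$ and

$$r_j=z_j-q-\nu Lj-\pi_W(z'_j,j).$$

Since $0\le\pi_W\le G$, we have $r_0r_J\le0$. Also $|r_{j+1}-r_j|\le4RT+3L\le5RT$. Thus $|r_j|\le5RT$ for some $j\le J$.

By Lemma 5.1 the path crosses a slot $\sigma$ in some round $j'\in\{j,\dots,j+d\}$, and $|r_{j'}|\le5(d+1)RT<3ML$. The corner of $\sigma$ is within $2ML$ of the node of the path in layer $j'T$. Hence $|H_W(\sigma)-\pi_W(\zeta_\sigma)|<3ML+4ML=D$. □

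**Lemma 5.5.** *The expected number of defective slots is $O(n^d/J)$.*

*Proof:* There are $O(n/J)$ walls, so it suffices to show that the expected number of defective slots on a fixed wall $W=(q,\nu)$ is $O(n^{d-1})$.

(bad slots) If a bad slot $\sigma$ lies on $W$, the stopping rule of Profile($W$) implies $\tilde\pi_W(\zeta_\sigma)>G$. Moreover $-D<H_W(\sigma)<G+D$. There are $O(J^2n^{d-1})$ slots with such an offset, and by Lemma 5.2 the first event has probability at most $2e^{-G/L}$. The expected number of these slots is thus $O(n^{d-1})$.

(slots near another wall) Let $W'=(q',\nu')\ne W$, and let $\Delta_j(W')$ be the distance in $\mathbb Z_n$ between $q+\nu Lj$ and $q'+\nu'Lj$. Consider a slot $\sigma$ of round $j$. If it is near $W$, then $\tilde\pi_W(\zeta_\sigma)\ge|H_W(\sigma)|-3D$, and similarly for $W'$. We also have $\Delta_j(W')\le|H_W(\sigma)|+|H_{W'}(\sigma)|$. By Lemma 5.2, the probability that $\sigma$ is near both walls is at most

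$$C\exp\Big(-\frac{\max\{|H_W(\sigma)|,|H_{W'}(\sigma)|\}}{L}\Big)\le C\exp\Big(-\frac{|H_W(\sigma)|}{2L}-\frac{\Delta_j(W')}{4L}\Big).$$

The sum over the slots of round $j$ is $O(n^{d-1})\exp(-\Delta_j(W')/(4L))$. It remains to check that

$$\sum_j\sum_{W'\ne W}\exp(-\Delta_j(W')/(4L))=O(1).$$

The anchors are at least $G/2$ apart, so the walls with $\nu'=\nu$ contribute $O(Je^{-G/(8L)})=O(1)$. For $\nu'\ne\nu$, the inner sum is at most a constant times its largest term, which is determined by the distance from $q+(\nu-\nu')Lj$ to the nearest anchor. As $j$ varies, this point moves in steps of length $L$ over a total distance $O(G)$, and so passes $O(1)$ anchors. The sum over $j$ is therefore bounded by $O(1)$ geometric series. □

**Proof of Theorems 2.1 and 2.2:** Only the upper bound and the running time remain to be proved. Let $Z$ be the set of inner arcs of the defective slots. By Lemma 5.4, every $s$-$t$ path crosses an active slot or a defective slot. In the first case it contains an arc saturated by $x$, and in the second case it contains an arc of $Z$.

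Each slot has $O(1)$ arcs. By Lemma 2.3, (5.2) and Lemma 5.5, the maximal flow $y$ returned by the wall method satisfies

$$\mathbb E\,\phi(y)\le\mathbb E\,\phi(x^0)+\mathbb E\,c(Z)=O(n^d/J)=O\big(n^d/\min\{n,h\}\big).$$

This completes the proof of Theorem 2.1.

Suppose now that the capacities are integers. A slot then has one of finitely many shapes and capacity patterns. For a given pattern, the existence of a shutter that saturates a prescribed set of arcs is a linear system with rational data. So a finite table lists the bad patterns and gives a rational shutter for each of the others. Each call of Profile treats each slot at most once, and Step 3 is a linear program of polynomial size. This proves Theorem 2.2. □

**Remark 5.6.** The constant $C_2$ must grow as the noise vanishes. Suppose that $c'$ is balanced and $c'\le c\le(1+\epsilon)c'$. Let $x$ be a maximal flow, and let $U$ be the set of nodes reachable from $s$ along unsaturated arcs. Then

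$$\phi(x)=c(\delta^+U)-x(\delta^-U)\ge\phi(c')+(c'-x)(\delta^-U)\ge\phi(c')-\epsilon h\,\phi(x).$$

Thus $\operatorname{mmF}\ge\phi(c')/(1+\epsilon h)$, and a large loss requires $h$ to be large compared with $1/\epsilon$.

## 6. Conclusion and Further Works

For the lattice models considered here, exact balance of the capacities is the only protection against a loss of order $\min\{n,h\}$. On unbalanced models with integer capacities, $(mmF)$ can be approximated within a constant factor in expectation, although the problem is NP-hard in general.

Several questions remain. Our constants come from compactness arguments, and we give no numerical bound for them, so the wall method is a theoretical algorithm. It would be interesting to know whether $h\,\mathbb E\operatorname{mmF}/n^d$ converges when $h\to\infty$ and $n/h\to\infty$, and whether the order $1/\epsilon$ in Remark 5.6 is the true dependence on the noise. The assumption $a>0$ is used throughout, and lattices with missing arcs are not covered. Finally, our results concern the worst maximal flow. The value reached when users add paths at random is a separate problem.

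## Appendix

**Proof of Lemma 2.5.** (i) We first consider the usual nearest-neighbour grid on $B$. Let $s_0$ and $s_1$ be the least and the greatest side length.

Suppose $|U|\le(s_0/2)^{d+1}$. The Loomis–Whitney inequality [13] gives a coordinate direction in which at least $|U|^{d/(d+1)}$ lines meet $U$. At most $|U|/s_0\le\frac12|U|^{d/(d+1)}$ of these lines lie entirely in $U$, and each of the others contains a boundary edge.

Suppose $|U|>(s_0/2)^{d+1}$. Join each node of $U$ to each node of $B\setminus U$ by the path that adjusts the coordinates in order. An edge lies on at most $s_1|B|$ of these paths. So the number of boundary edges is at least $|U|/(2s_1)\ge|U|^{d/(d+1)}/(4K)$.

A grid edge in the last direction is an arc of step $0$. The ends of a grid edge in direction $i\le d$ are joined by two inner arcs, of steps $i$ and $0$, through an adjacent layer. Each arc is used for $O(d)$ grid edges, and (i) follows.

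(ii) Since $\rho(U)=-\rho(B\setminus U)$, Hölder's inequality and (i) give

$$|\rho(U)|\le\|\rho\|_{d+1}\min\{|U|,|B\setminus U|\}^{d/(d+1)}\le C\|\rho\|_{d+1}|\partial U|.$$

Apply (2.3) with the bounds $\pm C\|\rho\|_{d+1}$. □

**Proof of Lemma 3.3.** Consider the planar grid with nodes $rf_i+qf_j$, where $0\le r\le m$ is the column and $1\le q\le m$ is the row. Write $c(r,q)$ for the capacity of the arc of step $i$ leaving this node. For a constant $K\ge b$, allow flows in $[-K,c(r,q)]$ on the arcs of step $i$ and in $[-K,K]$ on the arcs of step $j$. Let $\Phi$ be the maximum flow value from column $0$ to column $m$.

Let $U$ be the source side of a minimum cut, and let $r_q+1$ be the number of its nodes in row $q$. If these nodes form an initial segment of the row, the row contributes $c(r_q,q)$ to the cut. Otherwise some arc of the row enters $U$ and contributes $K\ge c(r_q,q)$. At least $|r_q-r_{q+1}|$ arcs between rows $q$ and $q+1$ are cut. Hence

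$$\Phi\ge\min_{(r_q)}\Big\{\sum_qc(r_q,q)+K\sum_q|r_q-r_{q+1}|\Big\},$$

where the minimum is over all sequences in $\{0,\dots,m-1\}$.

Since $f_i$ and $f_j$ are linearly independent, there is an integer $R'$ such that rows at least $R'$ apart depend on disjoint sets of labels. Split the rows into residue classes modulo $R'$. For a fixed sequence $(r_q)$ and $\lambda>0$, Hölder's inequality and Hoeffding's lemma [8] give

$$\mathbb E\exp\Big(\lambda\sum_q\big(\mathbb E\,c_i-c(r_q,q)\big)\Big)\le\exp(\lambda^2R'b^2m/8).$$

Sum over the sequences with weights $\exp(-\lambda K\sum_q|r_q-r_{q+1}|)$, and apply Jensen's inequality. This yields

$$\frac{\mathbb E\,\Phi}{m}\ge\mathbb E\,c_i-\frac{\lambda R'b^2}{8}-\frac1\lambda\log\sum_{z\in\mathbb Z}e^{-\lambda K|z|}-\frac{\log m}{\lambda m}.$$

Choose $\lambda$ small and then $K$ large, so that $\liminf_m\mathbb E\,\Phi/m\ge\mathbb E\,c_i-\varepsilon$. A maximum flow has sum $m\Phi$ over the arcs of step $i$, and its total absolute divergence is $O(m)$. The grid has $m(m+1)$ nodes, so Lemma 3.1 gives the required circulation. □
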